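\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{^{\rm T}}
\newcommand{\xls}{x_{\rm LS}}

\begin{document}

\title{How small-step zero attraction freezes on Gaussian measurements:\\ an $e^{-\gamma}$ law and a square-root limit on the $l_0$ approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l_0$-LMS, $l_0$-EFWLMS and $l_0$-ZAP algorithms of Jin, Gu and Mei reconstruct a sparse signal $s$ with a zero attractor of range $1/\alpha$. Larger $\alpha$ approximates the $l_0$ norm more closely. This paper shows how far $\alpha$ can be increased for an $M\times N$ Gaussian matrix, with the original initializations, a stable filter step-size and a sufficiently small attraction step. Suppose that $s$ has at most $M$ nonzeros, and that $N/M$ and $\alpha\|s\|_2/\sqrt M$ exceed a fixed power of $\ln N$. Then, with probability tending to one as $M\to\infty$, every iterate has relative error $1-o(1)$, even if $s$ is $1$-sparse. If also $Y=\alpha\|s\|_2\sqrt M$ is $o(N)$, the iteration freezes with $(e^{-\gamma}+o(1))Y/\sqrt{2\ln(N/Y)}$ entries outside the attraction range, where $\gamma$ is Euler's constant. Conversely, if $N/M$ and $M/K$ lie between fixed positive powers of $M$, all $K$-sparse signals with $\alpha\|s\|_2\le c\sqrt{M\ln N}$ are recovered from noise-free data. In that regime the limit on $\alpha\|s\|_2$ is therefore $\sqrt M$ up to logarithmic factors. For $1$-sparse signals and $M\ge C\ln N$, the limit disappears when the Taylor truncation of the attractor is undone.
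\end{abstract}

\section{Introduction}

\subsection{Overview of Zero Attraction in Compressive Sensing}

In compressive sensing (CS), a signal $s\in\mathbb R^N$ with at most $K$ nonzero entries is observed through $y=As$, where $A$ is $M\times N$ and $M<N$. Throughout, the entries of $A$ are independent $\mathcal N(0,1/M)$ variables.

Jin, Gu and Mei \cite{JGM} solve this problem by adaptive filtering. Their three algorithms alternate a correction toward the measurements with a step of size $\kappa$ along the entrywise zero attractor
\begin{equation}\label{g}
g(s_i)=-\alpha\,\mathrm{sgn}(s_i)\,(1-\alpha|s_i|)_+ .
\end{equation}
They obtain (\ref{g}) by differentiating $1-e^{-\alpha|s_i|}$ and truncating the Taylor series. It is also the negative derivative of the minimax concave penalty \cite{MCP}. As $\alpha\to\infty$ the penalty tends to a multiple of the $l_0$ norm, which is the reason to expect an advantage over basis pursuit. Both the choice of parameters and the required number of measurements are left open in \cite{JGM}.

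\subsection{Existing Analyses}

The mean square analyses of $l_0$-LMS in \cite{JGM,Su} use the independence assumption, which does not describe the reuse of $M<N$ rows. Convergence of ZAP with the convex $l_1$ penalty was proved in \cite{Wang}.

The closest work is that of Chen and Gu \cite{CG}. Under the null space property, they prove recovery by a small-step non-convex ZAP when $\alpha\|s(0)-s\|_2$ is below a constant. Davis et al.\ \cite{Davis} give a similar initialization radius for general sharp, weakly convex problems. Inserting the usual Gaussian width estimate \cite{FR} in that argument allows $\alpha\|s\|_2$ of order $\sqrt{M/\ln(N/M)}$. These conditions are only sufficient.

On the negative side, Sakata and Obuchi \cite{SO} use the replica method and state evolution to show that strong non-convexity shrinks the basin of attraction of approximate message passing. Zhang, Wainwright and Jordan \cite{ZWJ} construct special matrices for which separable penalties have bad local minima. We know of no published proof that locates the point where the algorithms of \cite{JGM} fail on Gaussian data, or that describes their output beyond it.

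\subsection{This Work}

The main result, Theorem 1, describes the failure at all iterations. The entries of the least-squares solution compete for a conserved mass, and large entries grow while small ones vanish. This is a coarsening process, close to the simplified Lifshitz--Slyozov model of Carr and Penrose \cite{CP}. The process is arrested when the survivors leave the attraction range. If many more than $M$ entries survive, they explain the measurements without the true signal. Theorem 1 counts them, with the exact constant $e^{-\gamma}$.

The main difficulty is to show that the arrest is permanent. The penalty is flat in the surviving coordinates, so there is no energy barrier. Each coordinate that collapses moves all the others and could start an avalanche. We exclude this by a chaining argument.

Theorem 2 gives recovery up to $\alpha\|s\|_2=c\sqrt{M\ln N}$ when $N/M$ and $M/K$ are of polynomial size in $M$. This is a factor of order $\ln N$ beyond the initialization-radius bound, and within a power of $\ln N$ of Theorem 1.

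Section 2 presents the algorithms and the coarsening model. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean or operator norm and $\cL=\ln N$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

\section{The Algorithms and Their Small-Step Limit}

\subsection{The three recursions}

The $l_0$-ZAP algorithm starts from $s(0)=A^+y$ and iterates
\[
s(j+1)=\hat s+A^+(y-A\hat s),\qquad \hat s=s(j)+\kappa g(s(j)).
\]
The $l_0$-EFWLMS algorithm starts from $s(0)=0$ and iterates
\[
s(j+1)=s(j)+\sum_{l=0}^{R-1}\mu_l\,{\bf a}_{j-l}\big(y_{j-l}-{\bf a}_{j-l}\T s(j)\big)+\kappa g(s(j)).
\]
Here ${\bf a}_j\T$ are the rows of $A$, indexed modulo $M$, and $\mu_l>0$ are the window weights. The case $R=1$, $\mu_0=\mu$ is $l_0$-LMS.

We assume that the weights do not depend on $\kappa$, and that every matrix $B_j=\sum_l\mu_l{\bf a}_{j-l}{\bf a}_{j-l}\T$ has norm less than $2$. For $l_0$-LMS this holds with high probability when $\mu\le(1-\epsilon)2M/(N+2)$, which is essentially the range given in \cite{JGM}.

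The recursions are run forever, so the negative results apply to every stopping rule. An algorithm \emph{recovers} $s$ if $\lim_{\kappa\to0}\limsup_{j\to\infty}\|s(j)-s\|=0$.

\subsection{The zero attraction flow}

Put $x(j)=\alpha s(j)$, $h=\kappa\alpha^2$ and $G=\sqrt M A$. Let $G_i$ be the columns of $G$, and $G_I$ its column submatrices. Let
\[
\phi(x)=\tfrac12-\tfrac12(1-|x|)_+^2,\qquad J(x)=\sum_i\phi(x_i),
\]
with $\phi'(0)=0$. Let $\cA=\{x:Ax=\alpha y\}$, and let $\xls$ be its point of least norm. All three recursions have the form
\begin{equation}\label{rec}
x(j+1)=x(j)+G\T\lambda(j)-h\,\phi'(x(j))
\end{equation}
for some $\lambda(j)\in\mathbb R^M$. Their common limit is the flow
\begin{equation}\label{flow}
\dot z=G\T\lambda-\zeta,\qquad \zeta\in\partial J(z),\qquad z\in\cA ,
\end{equation}
where $\partial\phi(0)=[-1,1]$. Since $J+\frac12\|\cdot\|^2$ is convex,
\begin{equation}\label{weak}
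J(p)\ge J(z)+\langle\zeta,p-z\rangle-\tfrac12\|p-z\|^2\qquad\text{for }\zeta\in\partial J(z).
\end{equation}
By the theory of monotone operators \cite{Brezis}, (\ref{flow}) has a unique Lipschitz solution from each point of $\cA$. Along it, $\frac{d}{dt}J(z)=-\|\dot z\|^2$ almost everywhere, and $e^{-t}\|\dot z(t+)\|$ is non-increasing.

\medskip\noindent\emph{Lemma 1:} Fix $A$ of full row rank, one of the algorithms, $T\ge1$ and $\eta\in(0,1]$. There are $j_0$ and $h_0>0$ such that the following hold for $h\le h_0$.
\begin{itemize}
\item[(a)] $\|x(j)\|\le2\|\xls\|+\eta$ for $j\le j_0$.
\item[(b)] For $j\ge j_0$, both ${\rm dist}(x(j),\cA)$ and $\|x(j+1)-x(j)\|$ are at most $\eta$.
\item[(c)] For $j\ge j_0$ and $0\le ih\le T$, we have $\|x(j+i)-z(ih)\|\le\eta$, where $z$ is the flow from the projection of $x(j)$ on $\cA$. For $j=j_0$, the flow may instead be started at $\xls$.
\end{itemize}
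For $l_0$-ZAP one may take $j_0=0$ and $h_0=\eta^2e^{-4T}/(2N)$.

\medskip The proof is in Appendix A.

\subsection{A scalar model of coarsening}

Let $\xi$ be the absolute value of a standard normal variable, with density $q$ and tail $Q(a)=\Pr(\xi>a)$. It represents the normalized correlation of a column with $y$. Given $w_0>0$, define $w(t)$ by $w(0)=w_0$ and
\begin{equation}\label{ode}
\dot w=e^{-t}\ell,\qquad b=\frac1w,\qquad a=(1-e^{-t})b,\qquad
\ell=\frac{\int_a^b\xi\,\frac{b-\xi}{b-a}\,q(\xi)\,d\xi}{\int_a^\infty\xi^2q(\xi)\,d\xi}.
\end{equation}
Let $X(\xi,t)$ solve $\partial_tX\in\ell(t)\xi-\partial\phi(X)$ with $X(\xi,0)=w_0\xi$. It models the coordinate whose column has correlation $\xi$. It turns out that $X=0$ for $\xi\le a(t)$ and $X\ge1$ for $\xi\ge b(t)$.

\medskip\noindent\emph{Lemma 2:}
\begin{itemize}
\item[(a)] $a$ increases and $b$ decreases to a common limit $\xi_*$. Moreover $0<\ell\le2$, $0\le X\le(w_0+2t)\xi$, and ${\rm E}\{\xi X(\xi,t)\}=w_0$ for all $t$.
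\item[(b)] As $w_0\to0$, we have $\xi_*Q(\xi_*)/w_0\to e^{-\gamma}$ and $\xi_*^2\sim2\ln(1/w_0)$.
\item[(c)] Let $N$ be large and $1/N\le w_0\le\cL^4$. Put $t_*=21\ln\cL$ and $\delta=\cL^{-17}$. Then $c\cL^{-5}\le Q(\xi_*)/w_0\le C\cL^4$. There is also an interval $U\ni\xi_*$ with $\Pr(\xi\in U)\le C\cL^{-20}Q(\xi_*)$ such that, for $t\in[t_*-3,t_*]$, $X=0$ to the left of $U$ and $X\ge1+3\delta$ to the right of $U$.
\end{itemize}

The proof is in Appendix B.

\section{Convergence Analysis}

\subsection{Freezing and recovery}

\noindent\emph{Theorem 1:} There is an absolute constant $C_0$ with the following property. Let $M\to\infty$. Let $s\ne0$ be a signal chosen independently of $A$, with at most $M$ nonzero entries, and suppose that
\[
N\ge M(\ln N)^{C_0},\qquad \alpha\|s\|\ge\sqrt M\,(\ln N)^{C_0}.
\]
With probability tending to one, the following hold for each of the three algorithms and all sufficiently small $\kappa>0$. For $l_0$-ZAP it suffices that $\kappa\alpha^2\le N^{-6}$.
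\begin{itemize}
\item[(i)] $\sup_{j\ge0}\|s(j)\|=o(\|s\|)$. Hence every iterate has relative error $1-o(1)$.
\item[(ii)] Suppose also that $\alpha\|s\|\sqrt M=o(N)$, and put
\[
n_*=e^{-\gamma}\,\frac{\alpha\|s\|\sqrt M}{\sqrt{2\ln\big(N/(\alpha\|s\|\sqrt M)\big)}} .
\]
For all large $j$, the set $\{i:|s_i(j)|\ge1/\alpha\}$ has $(1+o(1))n_*$ elements. Up to $o(n_*)$ exceptions, they index the $\lfloor n_*\rfloor$ columns of $A$ having the largest absolute inner products with $y$. The remaining entries have total magnitude $o(n_*/\alpha)$.
\end{itemize}

The proof is in Appendices C and D. The opposite direction holds uniformly over the signal.

\medskip\noindent\emph{Theorem 2:} For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ with the following property. Let $M\to\infty$ with $1\le K\le M^{1-\epsilon}$ and $M^{1+\epsilon}\le N\le M^{1/\epsilon}$. With probability tending to one, the three algorithms recover every $K$-sparse $s$ for every $\alpha>0$ such that
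\[
\alpha\|s\|\le c_\epsilon\sqrt{M\ln N}.
\]

The proof is in Appendix E. Together the theorems relate the two questions left open in \cite{JGM}.

\medskip\noindent\emph{Corollary 1:} In the regime of Theorem 2, fix a nonzero $K$-sparse signal. With probability tending to one, it is recovered if $M\ge\alpha^2\|s\|^2/(c_\epsilon^2\ln N)$, and it is not recovered if $M\le\alpha^2\|s\|^2/(\ln N)^{2C_0}$.

\medskip Theorem 1 applies even when $K=1$. In that case the truncation in (\ref{g}) is responsible for the failure.

\medskip\noindent\emph{Proposition 1:} Replace (\ref{g}) by $-\alpha\,{\rm sgn}(s_i)e^{-\alpha|s_i|}$. Suppose that $A$ has full row rank and $\|d\|_1\ge7\|d\|$ for all $d\in\ker A$. Then the three algorithms recover every $1$-sparse signal, for every $\alpha>0$.

\medskip The proof is in Appendix F. The kernel condition holds with high probability when $M\ge C\ln N$, by the Gaussian width estimate \cite{FR}.

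\subsection{Some Comments}

\textbf{Comment 1:} The proof of Theorem 1 uses only that $y$ is independent of the columns outside the support. It therefore also covers additive noise independent of $A$, with $\|y\|$ in place of $\|s\|$ in the hypotheses and bounds.

\textbf{Comment 2:} In the regime of Theorem 2, the formula for $n_*$ is of order $M$ exactly when $\alpha\|s\|$ is of order $\sqrt{M\ln N}$. This suggests that Theorem 2 has the right order. We do not prove this, and a power of $\ln N$ separates the two theorems.

\textbf{Comment 3:} The results concern small $\kappa$, the regime in which the existing guarantees give accurate reconstruction. Large or varying attraction steps are not covered. The constant $C_0$ is not optimized, so the theorems make no numerical prediction at the problem sizes tested in \cite{JGM}.

\section{Conclusion}

For Gaussian measurements, polynomial ratios $N/M$ and $M/K$, and small attraction steps, the $l_0$ approximation of \cite{JGM} can be sharpened until $\alpha\|s\|$ is about $\sqrt M$, and no further, up to logarithmic factors. Beyond this point the algorithms freeze permanently on the columns most correlated with the data. While $\alpha\|s\|\sqrt M=o(N)$, the number of these columns follows the $e^{-\gamma}$ law of Theorem 1. Closing the logarithmic gap, and extending Proposition 1 to general $K$, remain open.

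\appendix

\section{Proof of Lemma 1}

Let $\Pi$ be the orthogonal projector on $\ker G$, and let $e(j)=(I-\Pi)x(j)-\xls$. For $l_0$-ZAP, $e(j)=0$. For the other two algorithms, $e(j+1)=(I-B_j)e(j)+O(h\sqrt N)$.

Each $I-B_j$ is non-expansive and preserves the norm only of vectors in $\ker B_j$, which it fixes. The product over a period is therefore a strict contraction on the row space. Thus $\|e(j)\|\le C'(h+\varrho^j)$, where $C'$ and $\varrho<1$ do not depend on $h$. Also $\Pi x(j+1)=\Pi x(j)-h\Pi\phi'(x(j))$ and $\Pi x(0)=0$. Choosing first $j_0$ and then $h_0$ gives (a) and (b), and makes $\|\Pi x(j_0)\|$ as small as desired.

Let $\hat x(t)$ interpolate linearly the projections of the iterates on $\cA$. Let $\rho\le1$ bound $\|x(j)-\hat x(t)\|$ during step $j$. By (\ref{weak}),
\[
\tfrac12\tfrac{d}{dt}\|\hat x-z\|^2=-\langle\phi'(x(j))-\zeta,\hat x-z\rangle
\le\|x(j)-z\|^2+2\sqrt N\rho\le2\|\hat x-z\|^2+4\sqrt N\rho .
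\]
Gronwall's inequality gives $\|\hat x-z\|^2\le e^{4T}(\|\hat x(0)-z(0)\|^2+2\sqrt N\rho)$, which proves (c). For $l_0$-ZAP, $\rho=h\sqrt N$. \hfill$\blacksquare$

\section{Proof of Lemma 2}

(a) By (\ref{ode}) and Jensen's inequality, $0<\ell<1/{\rm E}\{\xi\mid\xi>a\}$. Hence $a\ell<1$ and $\ell\le2$. The solution exists for all $t$, with $w_0\le w\le w_0+2$, and
\[
\dot a=e^{-t}b(1-a\ell)>0,\qquad \dot b=-e^{-t}b^2\ell<0,\qquad b-a=e^{-t}b .
\]
Substitution verifies the following description of $X$. It is $0$ for $\xi\le a$. On $[a,b]$ it equals $(\xi-a)/(b-a)=1+e^t(w\xi-1)$. For $\xi>b$ it exceeds $1$ and grows at rate $\ell\xi$. The bound on $X$ follows from $\partial_tX\le2\xi$, and the definition of $\ell$ says that $\frac d{dt}{\rm E}\{\xi X\}=0$.

For $\xi>b$, the expression $1+e^t(w\xi-1)$ grows at least as fast as $X$. So $X\le(\xi-a)_+/(b-a)$ for all $\xi$. We also have ${\rm E}\{\xi(\xi-a)_+\}=Q(a)$ and $\xi X\ge a\min(X,1)$. These give
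\begin{equation}\label{sand}
\frac{a}{b-a}\int_a^bQ(\xi)\,d\xi\ \le\ w_0\ \le\ \frac{Q(a)}{b-a}.
\end{equation}
Letting $t\to\infty$ yields $\xi_*Q(\xi_*)\le w_0$.

(b) Since $\xi_*\ge1/(w_0+2)$, the last inequality forces $\xi_*\to\infty$. Use the time variable $v=\xi_*^2e^{-t}$. For fixed $v$, we have $a,b=\xi_*+O(1/\xi_*)$ and $\xi_*(b-a)\to v$. Since $q(a+r/\xi_*)/q(a)\to e^{-r}$,
\[
a\ell\to\int_0^v(1-r/v)e^{-r}dr=1-\frac{1-e^{-v}}{v}.
\]
At the time when $v=u$, bounded convergence gives
\[
\xi_*(\xi_*-a)=\int_0^u\frac b{\xi_*}(1-a\ell)\,dv\ \to\ {\rm Ein}(u):=\int_0^u\frac{1-e^{-v}}v\,dv .
\]
Hence $Q(a)/Q(\xi_*)\to e^{{\rm Ein}(u)}$. By (\ref{sand}), every limit point of $w_0/(\xi_*Q(\xi_*))$ lies between $(1-e^{-u})e^{{\rm Ein}(u)}/u$ and $e^{{\rm Ein}(u)}/u$. Both bounds tend to $e^\gamma$ as $u\to\infty$, because ${\rm Ein}(u)-\ln u\to\gamma$. The estimate of $\xi_*^2$ follows from $\xi_*Q(\xi_*)\sim q(\xi_*)$.

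(c) Here $\xi_*\ge\cL^{-4}/2$. The upper bound in (\ref{sand}) at $t=1$, with $Q(a)\le e^{-a^2/2}$, gives $a(1)\le\sqrt{2\cL}$. Thus $b\le3\sqrt\cL$ for $t\ge1$.

For $t\ge\ln\cL$ we then have $b^2-a^2\le18$. Up to absolute factors, $a\asymp b\asymp\xi_*$, and on $[a,b]$ we have $Q\asymp Q(\xi_*)$ and $q\asymp(1+\xi_*)Q(\xi_*)$. Taking $t=\ln\cL$ in (\ref{sand}) gives $w_0\le C\cL Q(\xi_*)/\xi_*$. With $\xi_*Q(\xi_*)\le w_0$, this proves the bounds on $Q(\xi_*)$. The same comparisons give
\[
\ell(t)\ge c\,e^{-t}\xi_*^2/(1+\xi_*)\qquad(t\ge\ln\cL).
\]

Put $t_1=4\ln\cL$ and let $t\ge t_*-3$. If $\xi\ge b(t_1)$, then
\[
X(\xi,t)\ge1+\xi\int_{t_1}^{t_1+1}\ell\ge1+c\cL^{-16}\ge1+3\delta .
\]
If $\xi=b(\tau)$ with $t_1\le\tau\le t$, then $X=1+\xi\int_\tau^t\ell$. Differentiating and using the formula for $\dot b$ gives
\[
\partial_\xi X=\int_\tau^t\ell+\frac{e^\tau}{b(\tau)}\ge\frac{\cL^4}{b(t_1)} .
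\]
So $U=[a(t_*-3),\ b(t_*-3)+3\delta\cL^{-4}b(t_1)]$ has the required property. Its length is at most $C\xi_*\cL^{-21}$, and $q\le C(1+\xi_*)Q(\xi_*)$ on it. Since $\xi_*(1+\xi_*)\le C\cL$, the probability bound follows. \hfill$\blacksquare$

\section{A Trapping Lemma}

The singular values of a standard Gaussian $p\times r$ matrix with $p\ge r$ lie within $\sqrt r+u$ of $\sqrt p$, except with probability $2e^{-u^2/2}$ \cite{FR}. By a union bound, with probability tending to one,
\begin{equation}\label{G}
\|G_I\|^2\le\Gamma(M+|I|)\quad\text{for all }I,\qquad\Gamma=20\cL .
\end{equation}
For $k\ge M$, split a vector $v$ into blocks of $k$ entries in decreasing order of magnitude. Then (\ref{G}) gives
\begin{equation}\label{shell}
\|Gv\|\le\sqrt{2\Gamma k}\,\big(\|v\|+\|v\|_1/\sqrt k\big).
\end{equation}

The next lemma is deterministic. Step 1 of its proof adapts the Lyapunov argument for pseudo-trajectories \cite{Benaim}. Step 3 is a Rademacher--Menshov argument in its square-variation form \cite{LL}.

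\medskip\noindent\emph{Lemma 3:} There is an absolute $c_0>0$ for which the following holds when $N$ is large and (\ref{G}) holds. Let $z^*\in\cA$, $\cL^{-17}\le\delta\le1$ and $F=\{i:|z_i^*|\ge1+2\delta\}$. Let the integer $k\in[M,N]$ and the number $\sigma$ satisfy:
\begin{itemize}
\item[(T1)] $J(z^*)\le|F|/2+k$, and the flow from $z^*$ has initial speed at most $\sqrt k$;
\item[(T2)] $G_{F'}G_{F'}\T\succeq\sigma I$ whenever $F'\subset F$ and $|F\setminus F'|\le k$;
\item[(T3)] $k\le c_0\delta\sigma/\cL^2$.
\end{itemize}
Let $x(0),x(1),\dots$ obey (\ref{rec}) with $h\le1/2$. Suppose they satisfy Lemma 1(b) and the first assertion of Lemma 1(c) with $j_0=0$, $T=3$ and $\eta=N^{-2}$. Suppose also that they follow the flow from $z^*$ within $\eta$ for three time units. Then fewer than $k$ coordinates of $F$ ever fall below $1+\delta$ in magnitude. Moreover, for all $j$,
\[
J(x(j))\le J(z^*)+1,\qquad\|x(j)-z^*\|\le C\sqrt k .
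\]

\noindent\emph{Proof.} Call $i\in F$ \emph{touched} once $|x_i|<1+\delta$. If $k$ coordinates are ever touched, let $m$ be the first index at which this has happened. Obtain $F'$ by removing from $F$ the first $k$ touched coordinates, breaking ties arbitrarily. Otherwise let $m$ be arbitrary, and let $F'$ consist of the coordinates not touched by index $m$.

In both cases $|x_i(j)|\ge1+\delta/2$ for $i\in F'$ and $j\le m$. All indices below are at most $m$. For $j'<j$, the symbol $\Delta$ denotes the increment from $j'$ to $j$.

\medskip\emph{Step 1: the energy controls the small coordinates.} Let $\theta$ clip each entry to $[-\frac12,\frac12]$. We claim that
\begin{equation}\label{star}
\Delta J(x)\le\tfrac1{100},\qquad\|\Delta\theta(x)\|_1\le-6\,\Delta J(x)+\tfrac1{100}.
\end{equation}

Cut the iterates into stretches of $\lceil1/h\rceil$ steps. Each stretch follows a piece of flow on which $|z_i|\ge1$ for $i\in F'$. On such a piece $\dot z_{F'}=G_{F'}\T\lambda$. By (T2), (T3) and (\ref{G}),
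\[
\sigma\|\lambda\|^2\le\|\dot z\|^2,\qquad|G_i\T\lambda|\le\|\dot z\|\quad\text{for every }i .
\]

Let $\Psi$ be $J$, or one of the functions $6J+\sum_i\pm\theta(z_i)$. Each is $7\sqrt N$-Lipschitz. Suppose for the moment that $\dot\Psi\le-\|\dot z\|^2$ on these pieces.

If $\Psi$ drops by at most $c/N$ on a full piece, then the flow moves by at most $\sqrt{2c/N}$, and at some time its speed is at most $\sqrt{c/N}$. At that time every nonzero coordinate has $|\phi'(z_i)|\le2\sqrt{c/N}$. So $J$ is within $2c$ of $\frac12\mathbb Z$, and every $\theta(z_i)$ lies in $\frac12\mathbb Z$. For small $c$, it follows that $\Psi$ stays within $10^{-3}$ of $\frac12\mathbb Z$ on the whole piece.

Passing from the flow to the iterates changes $\Psi$ by $O(N^{-3/2})=o(1/N)$. Thus $\Psi(x)$ decreases over each full stretch that starts farther than $2\cdot10^{-3}$ from $\frac12\mathbb Z$. Within any stretch it rises by at most $o(1)$. It follows that $\Delta\Psi(x)\le1/100$.

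For $\Psi=J$ the supposition holds, and this proves the first inequality of (\ref{star}). By (T1),
\begin{equation}\label{energy}
|F'|/2\le J(x(j))\le J(z^*)+1\le|F'|/2+3k .
\end{equation}

For the other functions $\Psi$, choose the pieces of flow so that $\|\dot z\|^2\le Ck$. For the first stretch, use the flow from $z^*$ and (T1). For a later stretch, start the flow one stretch earlier. It loses at most $Ck$ energy during that earlier stretch, by (\ref{energy}). The speed bound follows because $e^{-t}\|\dot z\|$ is non-increasing.

By (T3) we now have $\Gamma\|\lambda\|^2\le1/32$. The set $I=\{i:|G_i\T\lambda|>1/4\}$ satisfies $|I|/16\le\Gamma(M+|I|)\|\lambda\|^2$. Therefore $|I|\le32\Gamma M\|\lambda\|^2\le\|\dot z\|^2$. If $i\notin I$ and $|z_i|\le\frac12$, then almost everywhere either $\dot z_i=0$ or $|\dot z_i|\ge1/4$. Hence
\[
\sum_{|z_i|\le1/2}|\dot z_i|\le4\|\dot z\|^2+\sqrt{|I|}\,\|\dot z\|\le5\|\dot z\|^2 .
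\]
The supposition thus holds for every choice of signs, and (\ref{star}) is proved.

\medskip\emph{Step 2: increments of the multiplier.} Write
\[
x(j)=x(0)+G\T\Lambda(j)-u(j),\qquad\Lambda(j)=\sum_{l<j}\lambda(l),\qquad u(j)=h\sum_{l<j}\phi'(x(l)).
\]
A \emph{life} of a coordinate $i\notin F'$ is an interval of indices. It begins when $|x_i|\ge\frac12$, and it ends the next time that $|x_i|\le\frac14$, or at $m$. A coordinate may have several successive lives.

There are at most $Ck$ lives in total. Indeed, (\ref{energy}) bounds the number cut off at $m$. If $p$ others exist, sum (\ref{star}) over the partition formed by their endpoints. This gives $p/4\le18k+2p/100$.

For a life $e$ of coordinate $i$, let $o_e$ be the oscillation of $G_i\T\Lambda$ during $e$, and put $H_e=4+o_e$. During $e$, the sign of $x_i$ is constant and $u_i$ is monotone. Every life contains an index with $|x_i|\le4$, and $u_i$ is constant up to the first such index. So $|x_i|\le H_e$ throughout $e$, and the total variation of $u_i$ on $e$ is at most $2H_e$.

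Define a non-decreasing function $W(j)$ as the sum of the following terms:
\begin{itemize}
\item $-\min_{l\le j}J(x(l))$;
\item for each life $e$, $H_e$ times the variation of its $u_i$ on $e\cap[0,j]$;
\item for each life $e$, $H_e^2$ if $e$ has begun by index $j$, and a further $H_e^2$ if it ended before $j$.
\end{itemize}
Then
\begin{equation}\label{Omega}
\Omega:=W(m)-W(0)+k\le C\Big(k+\sum_eo_e^2\Big).
\end{equation}

Given $j'<j$, let $E$ consist of $F'$ and the coordinates having one life that contains $[j',j]$. Then
\[
G_EG_E\T\Delta\Lambda=G_E\Delta u_E-G_{E^c}\Delta x_{E^c}+G\Delta x .
\]
We have $\|G\Delta x\|\le1$ and $\Delta u_{F'}=0$. Split $\Delta x_{E^c}$ into the increment of $\theta(x)$ and the increment of $x-\theta(x)$.

The latter increment and $\Delta u_E$ are supported on at most $Ck$ coordinates. By the definition of $W$, their squared norms are at most $C\Delta W$. The former increment has entries of magnitude at most $1$, and by (\ref{star}) its $l_1$ norm is at most $C\min(k,\Delta W+1)$. So (T2) and (\ref{shell}) give
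\[
\sigma^2\|\Delta\Lambda\|^2\le C\Gamma k(\Delta W+1).
\]
Put $\omega(j)=(W(j)-W(0))/\Omega\in[0,1)$ and $B=C\Gamma k\Omega/\sigma^2$. Then
\begin{equation}\label{holder}
\|\Delta\Lambda\|^2\le B(\Delta\omega+1/k).
\end{equation}

\medskip\emph{Step 3: chaining.} Let $D=\lceil\log_2k\rceil$. For $0\le l\le D$, partition the indices into at most $2^l$ intervals according to the value of $\lfloor2^l\omega(j)\rfloor$. Call these the blocks of level $l$, and let $\pi_lj$ be the first index in the block of $j$. Then
\[
\Lambda(j)=\Lambda(0)+\sum_{l=1}^Dd_l(j)+\big(\Lambda(j)-\Lambda(\pi_Dj)\big),\qquad
d_l(j)=\Lambda(\pi_lj)-\Lambda(\pi_{l-1}j).
\]
The vector $d_l(j)$ depends only on the level-$l$ block of $j$. By (\ref{holder}), $\|d_l\|^2\le CB2^{-l}$, and the last term has squared norm at most $CB/k$.

For each life $e$, of coordinate $i_e$, choose $j'_e\le j_e$ in $e$ attaining $o_e$. The difference $d_l(j_e)-d_l(j'_e)$ vanishes if both indices are in one block. The intervals $[j'_e,j_e]$ belonging to a given coordinate are disjoint. So for that coordinate, each block enters at most two nonzero differences. With $I$ the set of coordinates that have a life,
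\[
\sum_e\big|G_{i_e}\T(d_l(j_e)-d_l(j'_e))\big|^2\le4\sum_{\rm blocks}\|G_I\T d_l\|^2\le C\Gamma kB .
\]
The last terms of the expansion contribute at most $Ck\cdot\Gamma M\cdot B/k\le C\Gamma kB$. Minkowski's inequality and (T3) now give
\[
\sum_eo_e^2\le C(D+1)^2\Gamma kB\le C\cL^4(k/\sigma)^2\,\Omega\le Cc_0^2\delta^2\,\Omega .
\]
For small $c_0$, (\ref{Omega}) yields $\sum_eo_e^2<\delta^2k/4$.

Each coordinate of $F\setminus F'$ moves from at least $1+3\delta/2$ to below $1+\delta$ while its $u_i$ is constant. Its first life therefore has $o_e\ge\delta/2$. Hence $|F\setminus F'|<k$, so $k$ coordinates are never touched, and $m$ is arbitrary.

Finally take $j'=0$. Outside $F'$, the increment $\Delta x$ has $l_1$ norm and squared $l_2$ norm at most $Ck$, by (\ref{star}) and $\sum_eH_e^2\le Ck$. On $F'$ it equals $G_{F'}\T\Delta\Lambda$. So (T2) and (\ref{shell}) give
\[
\|\Delta x_{F'}\|\le\|G_{F'}\Delta x_{F'}\|/\sqrt\sigma\le Ck\sqrt{\Gamma/\sigma}\le C\sqrt k. \eqno\blacksquare
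\]

\section{Proof of Theorem 1}

All events used below have probability tending to one. The notation $\tilde O(\cdot)$ hides a fixed power of $\cL$ that does not depend on $C_0$.

\medskip\emph{Normalization.} Let $S$ be the support of $s$, and condition on $G_S$, which fixes $y$. We may assume that $\|G_S\|\le3\sqrt M$ and $\|y\|=(1+o(1))\|s\|$. We also use (\ref{G}) and $GG\T\succeq(N/4)I$.

Choose coordinates in $\mathbb R^M$ so that
\[
\cA=\{x:Gx=Ye_1\},\qquad Y=\alpha\sqrt M\|y\|\ge\tfrac12M\cL^{C_0}.
\]
Change the signs of columns, and of the matching coordinates, so that the first entry $\xi_i$ of each $G_i$ is nonnegative. The columns outside $S$ are independent. For each of them, $\xi_i$ has density $q$, and the other $M-1$ entries are standard normal and independent of $\xi_i$.

Put $N'=N-|S|$, and apply Lemma 2 with $w_0=Y/N'$. Let $z$ be the flow from $\xls$, and define
\[
\tilde z_i(t)=X(\xi_i,t),\qquad r=G\tilde z-Ye_1,\qquad d=z-\tilde z .
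\]
Thus $\dot{\tilde z}=\ell G\T e_1-\tilde\zeta$ with $\tilde\zeta\in\partial J(\tilde z)$, and $Gd=-r$. Both $z(0)$ and $\tilde z(0)=w_0G\T e_1$ lie in the row space. Hence $\|d(0)\|\le2\|r(0)\|/\sqrt N$.

\medskip\emph{Case 1: $w_0\le\cL^4$.} Take $t_*$, $\delta$ and $U$ from Lemma 2(c). Put $n=N'Q(\xi_*)$ and $k_0=n\cL^{-20}$. Then $Y=\tilde O(n)$ and $n=\tilde O(Y)$. In particular, $n/M$ exceeds any prescribed power of $\cL$ if $C_0$ is large.

By Lemma 2(a), the vector $\sum_{i\notin S}G_i\tilde z_i-Ye_1$ has mean zero. For $t\le t_*$, its second moment is at most
\[
N'{\rm E}\{(\xi^2+M)X^2\}=\tilde O(MY).
\]
To see this, use $X^2\le(w_0+2t)\xi X$ and $N'{\rm E}\{\xi X\}=Y$, and truncate the term with $\xi^2$ at $\xi^2=4\cL$. Also $\|G_S\tilde z_S\|\le9M(w_0+2t)$. Markov's inequality gives
\[
\|r(0)\|+\int_0^{t_*}\|r\|\,dt=\tilde O(\sqrt{Mn}).
\]
In particular $\|d(0)\|^2=\tilde O(M)$.

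In (\ref{flow}), $G\T\lambda$ is an orthogonal projection of $\zeta$, and $\|\zeta\|\le\sqrt N$. Hence $\|\lambda\|\le2$. Define
\[
\mathcal D=J(z)-J(\tilde z)-\langle\tilde\zeta,d\rangle+\tfrac12\|d\|^2 .
\]
By (\ref{weak}), $\mathcal D\ge0$ and $\langle\zeta-\tilde\zeta,d\rangle\ge\mathcal D-\|d\|^2$. Therefore
\[
\tfrac12\tfrac d{dt}\|d\|^2+\mathcal D\le\|d\|^2-\langle\lambda-\ell e_1,r\rangle\le\|d\|^2+4\|r\| .
\]
Since $e^{2t_*}=\cL^{42}$, Gronwall's inequality yields
\[
\sup_{t\le t_*}\|d\|^2+\int_0^{t_*}\mathcal D\,dt=\tilde O(\sqrt{Mn}).
\]

On $[t_*-3,t_*]$ we have $\|\dot{\tilde z}\|^2=\tilde O(n)$. Indeed, $|\dot{\tilde z}_i|\le2\xi_i+1$, only $O(n)$ coordinates move, $\xi_i^2\le4\cL$ outside $S$, and $\sum_S\xi_i^2\le9M$. Since $\langle\tilde\zeta,d\rangle=-\ell r_1-\langle\dot{\tilde z},d\rangle$, it follows that
\[
\int_{t_*-3}^{t_*}|J(z)-J(\tilde z)|\,dt=\tilde O\big(n(M/n)^{1/4}\big).
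\]
Choose $C_0$ so large that this integral is at most $k_0$, that $\|d(t_*)\|^2\le\delta^2k_0$, and that $M\le k_0$.

We now verify Lemma 3 at $z^*=z(t_*)$. Let $V=\{i\notin S:\xi_i>\xi_*\}$. Binomial concentration gives $|V|=(1+o(1))n$, and at most $Ck_0$ indices have $\xi_i\in U$. Hence $J(\tilde z)=|V|/2+O(k_0)$ on $[t_*-3,t_*]$. Since $J(z(t))$ is non-increasing, averaging over the first and last unit intervals gives
\[
J(z(t_*-2))\le|V|/2+Ck_0,\qquad J(z(t_*-1))\ge|V|/2-Ck_0 .
\]
The energy lost on $[t_*-2,t_*-1]$ is thus $O(k_0)$, and so $\|\dot z(t_*+)\|^2\le Ck_0$.

At most $k_0$ coordinates have $|d_i(t_*)|>\delta$. Lemma 2(c) then shows that $|V\setminus F|\le Ck_0$. Therefore (T1) holds with $k=\lceil Ck_0\rceil$. Since $|F|\le2J(z^*)$, we also have $|F\setminus V|\le Ck_0$.

Given the $\xi_i$, write $G_V\T=[\xi_V,Z]$, where $Z$ is a standard Gaussian matrix. We have
\[
\|\xi_V\|^2\ge|V|/4,\qquad Z\T Z\succeq(|V|/2)I,\qquad\|Z\T\xi_V\|\le2\sqrt M\|\xi_V\| .
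\]
Hence $\|\beta\xi_V+Zv\|^2\ge\frac12\beta^2\|\xi_V\|^2+(|V|/2-8M)\|v\|^2$ for all $\beta$ and $v$. This shows that $G_VG_V\T\succeq(|V|/8)I$. By (\ref{G}), deleting $O(k)$ columns lowers this bound by $O(\Gamma k)=o(n)$. So (T2) holds with $\sigma=n/10$. Finally, (T3) holds because $k/\sigma=O(\cL^{-20})$ and $\delta/\cL^2=\cL^{-19}$.

\medskip\emph{Case 2: $w_0>\cL^4$.} Put $t_*=0$, $z^*=\xls$ and $\delta=1$. The same moment computation gives ${\rm E}\|r(0)\|\le Cw_0\sqrt{MN}$, and so $\|d(0)\|^2\le w_0^2M\cL$.

If $|z_i^*|<3$, then either $\xi_i\le6\cL^{-4}$ or $|d_i(0)|\ge3w_0\cL^{-4}$. For large $C_0$, at most $k=\lceil CN\cL^{-4}\rceil$ indices satisfy one of these conditions. This gives (T1), since the initial speed is at most $\|\phi'(z^*)\|$. Conditions (T2) and (T3) hold with $\sigma=N/8$, by (\ref{G}).

\medskip\emph{Conclusion.} Apply Lemma 1 with $T=t_*+4$ and $\eta=N^{-2}/2$. For $l_0$-ZAP and large $N$, it applies whenever $h\le N^{-6}$. From index $j_0+\lceil t_*/h\rceil$ onward, the iterates satisfy the hypotheses of Lemma 3.

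We have $\|\xls\|\le2Y/\sqrt N$, and thus $J(\xls)\le\|\xls\|_1\le2Y$. The energy identity gives $\|z(t)-\xls\|^2\le2tY$. Consequently,
\[
\sup_j\|x(j)\|\le C\big(Y/\sqrt N+\sqrt{t_*Y}+\sqrt k\big)=o(Y/\sqrt M),
\]
where we used $k=\tilde O(Y)$ in both cases. Since $Y/\sqrt M=(1+o(1))\alpha\|s\|$, this proves (i).

In (ii), $w_0\to0$, so Case 1 applies. By Lemma 3, all but $k$ coordinates of $F$ remain of magnitude at least $1$, while $J(x(j))\le|F|/2+k+1$. So $\{i:|x_i(j)|\ge1\}$ differs from $V$ in $O(k)=o(n)$ indices. The other coordinates have $l_1$ norm $O(k)$, since $|x|\le2\phi(x)$ on $[-1,1]$. The set $V$ consists of the columns outside $S$ with the largest correlations, and $|S|=o(n)$. Finally, Lemma 2(b) gives
\[
n=N'Q(\xi_*)=(e^{-\gamma}+o(1))\,Y/\xi_*=(1+o(1))\,n_*. \eqno\blacksquare
\]

\section{Proof of Theorem 2}

We first show that the flow quickly reaches low energy, using the Gaussian quotient property \cite{Woj}. We then show that it converges from every point of low energy. Constants in this appendix may depend on $\epsilon$. We assume (\ref{G}), and that $\|G_S\|\le2\sqrt M$ for all $|S|\le K$. Both hold with probability tending to one.

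\medskip\emph{Step 1: a feasible point of low energy.} Choose $c_1>0$ so that $NQ(2c_1\sqrt\cL)\ge M^{1+\epsilon/2}$ for large $M$. Fix a unit vector $v$. By Chernoff's bound, at least $M$ indices have $|G_i\T v|\ge2c_1\sqrt\cL$, except with probability $\exp(-M^{1+\epsilon/2}/8)$.

Take a union bound over a $1/N$-net of size at most $(3N)^M$, and use $\|G_i\|\le N$. It follows that, for every unit $v$, at least $M$ indices have $|G_i\T v|\ge c_1\sqrt\cL$.

The support function of the convex set $\{Gp:\|p\|_1\le1,\ \|p\|_\infty\le1/M\}$ is the mean of the $M$ largest values of $|G_i\T v|$. This set therefore contains the ball of radius $c_1\sqrt\cL$.

Put $x^*=\alpha s$ and $\tau=2c_\epsilon/c_1$. Choose $c_\epsilon$ so that $\tau<\min(1/60,\epsilon^2/120)$. Since $\|Gx^*\|\le2c_\epsilon M\sqrt\cL$, there is $p\in\cA$ with $\|p\|_1\le\tau M$ and $\|p\|_\infty\le\tau$. In particular, $J(p)\le\tau M$ and $\|p\|^2\le\tau M$.

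Along the flow from $\xls$, (\ref{weak}) gives
\[
\tfrac d{dt}\big(e^{-t}\|z-p\|^2\big)\le2e^{-t}\big(J(p)-J(z)\big).
\]
Now $\|\xls-p\|\le\|p\|$, and $J(z(t))$ is non-increasing. Integrating over $[0,1]$ yields $J(z(1))\le2\tau M$.

\medskip\emph{Step 2: a null space estimate.} Let $m=\lceil6\tau M\rceil$ and $\eta=N^{-30\tau}$. For a fixed set $I$ of size $2m$ and a fixed unit vector $v$, we have $\Pr(\|G_Iv\|\le2\eta\sqrt M)\le(4\eta)^M$. Take a union bound over $I$ and over nets of mesh $\eta/\sqrt{2\Gamma}$. The total probability is at most
\[
N^{2m}\big(3\sqrt{2\Gamma}/\eta\big)^{2m}(4\eta)^M\to0 .
\]
By (\ref{G}), every such $G_I$ then has least singular value at least $\eta\sqrt M$.

Let $d\in\ker G$ and $|I_0|\le m$. Divide $I_0^c$ into blocks $I_1,I_2,\dots$ of $m$ entries, in decreasing order of $|d_i|$. Then $\sum_{l\ge2}\|d_{I_l}\|\le\|d_{I_0^c}\|_1/\sqrt m$, and
\[
\eta\sqrt M\,\|d_{I_0\cup I_1}\|\le\sqrt{2\Gamma M}\sum_{l\ge2}\|d_{I_l}\| .
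\]
Consequently, for large $M$,
\begin{equation}\label{nsp}
\|d_{I_0^c}\|_1\ge c\,\eta\sqrt{m/\Gamma}\,\|d\|\ge M^{1/2-\epsilon/4}\|d\| .
\end{equation}

\medskip\emph{Step 3: convergence.} Suppose that $J(z)\le2\tau M$. Let $S$ be the support of $s$, and put $I_0=S\cup\{i:|z_i|\ge\frac12\}$. Since $\phi(\frac12)=\frac38$, we have $|I_0|\le m$.

Put $d=z-x^*$. Outside $S$ we have $\zeta_id_i\ge0$, and outside $I_0$ we have $\zeta_id_i\ge|d_i|/2$. By (\ref{nsp}),
\[
\tfrac12\tfrac d{dt}\|d\|^2=-\langle\zeta,d\rangle\le\sqrt K\|d\|-\tfrac12\|d_{I_0^c}\|_1\le-\|d\| .
\]
So the flow reaches $x^*$ in finite time and stays there.

All points of $\cA$ sufficiently close to $x^*$ also have $J\le2\tau M$, and their flows reach $x^*$ within one time unit. Apply Lemma 1 first to the flow from $\xls$, and then to successive stretches. The iterates eventually remain in any prescribed neighborhood of $x^*$, provided that $\kappa$ is small enough. \hfill$\blacksquare$

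\section{Proof of Proposition 1}

Now $\phi(x)=1-e^{-|x|}$. Lemma 1 still holds, since its proof uses only $|\phi'|\le1$ and (\ref{weak}).

By symmetry, let $x^*=\beta e_1$ with $\beta>0$, and put $d=z-x^*$. The kernel condition implies $Ae_1\ne0$, so $\|d(0)\|<\beta$. As long as $\|d\|<\beta$, we have $0<z_1<2\beta$ and $\sum_{i>1}z_i^2\le2\beta z_1$.

The coordinates $i>1$ with $|z_i|>z_1$ have $l_1$ norm at most $\sum_{i>1}z_i^2/z_1$. This is at most $\|d\|$ if $\|d\|\le\beta/2$, and at most $2\beta\le4\|d\|$ otherwise. By the kernel condition, the other coordinates $i>1$ have $l_1$ norm at least $2\|d\|$. Each of them that is nonzero is attracted with strength at least $e^{-z_1}$. Therefore
\[
\tfrac12\tfrac d{dt}\|d\|^2\le e^{-z_1}\big(|d_1|-2\|d\|\big)\le-e^{-2\beta}\|d\| .
\]
The flow reaches $x^*$ in finite time, and Lemma 1 completes the proof as in Appendix E. \hfill$\blacksquare$

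\end{document}
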